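\documentclass[a4paper,11pt,reqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\textbf{The optimal cost of controlled inexactness\\ for variational inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variational inequalities whose H\"older field can be evaluated with any requested error $\delta$ at a price $c(\delta)$. For every non-increasing price, the least total cost of reaching accuracy $\varepsilon$ in high dimension is found up to absolute constants. It is attained by an adaptive randomized version of Mirror Prox. For a Lipschitz field and $c(\delta)=\delta^{-\gamma}$, this cost is of order $\varepsilon^{-1-\gamma/2}$, $\varepsilon^{-2}\log^2(1/\varepsilon)$ or $\varepsilon^{-\gamma}$ when $\gamma<2$, $\gamma=2$ or $\gamma>2$, while the usual constant tolerance costs $\varepsilon^{-1-\gamma}$. We then decide when randomness is needed. If the field is monotone and its H\"older exponent is positive, a deterministic method finds a strong solution with the same cost exponents. If either assumption is dropped, no deterministic method improves on the constant tolerance.
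\end{abstract}

Variational inequalities (VIs) describe equilibria in economics, transport networks and games \cite{FP}. In many such models a value of the field is itself the result of a computation, such as a quadrature, a discretized differential equation or an inner optimization problem. The user then chooses the error of each evaluation, and a smaller error costs more.

The standard methods for VIs descend from Korpelevich's extragradient method \cite{Kor} and Nemirovski's Mirror Prox \cite{Nem}. Building on Nesterov's universal method \cite{Nes}, Stonyakin, Gasnikov, Dvurechensky and Titov \cite{SGDT} made Mirror Prox adaptive and allowed its oracle a \emph{controlled} error (see also \cite{SGDAT}). For a field with H\"older exponent $\nu$, their method makes about $N=\varepsilon^{-2/(1+\nu)}$ evaluations and requests an error of order $\varepsilon$ in each. Lower bounds on the number of evaluations are known \cite{NY,OX}, but they do not say how accurate the evaluations must be. For minimization, the accumulation of errors is analysed in \cite{DGN}, and error schedules that optimize the guarantee of a given method are found in \cite{VG}.

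Multilevel Monte Carlo \cite{Giles,RG} is another way to save on accuracy. It has been used in stochastic approximation and convex minimization \cite{DM,HCH,Asi}, and with deterministic hierarchies of approximations in sampling \cite{Jacot}. The squared logarithm at $\gamma=2$, and the fact that for $\gamma>2$ a whole computation may cost as little as one accurate evaluation, are familiar from this literature as upper bounds. When the smoothness is known, our randomized upper bounds for power prices can also be obtained by inserting a multilevel estimator into stochastic Mirror Prox \cite{JNT}.

This article determines the best possible cost. Theorems \ref{th:upper} and \ref{th:lower} give matching bounds for every price function, and the method needs no knowledge of the smoothness. Theorem \ref{th:det} obtains the multilevel saving with no randomness, although the errors are adversarial. Theorems \ref{th:mon} and \ref{th:nonmon} show that this requires both continuity and monotonicity. We are not aware of earlier lower bounds or deterministic multilevel methods for this problem. For $c(\delta)=\delta^{-\gamma}$, the table gives the order of the optimal cost on a high-dimensional Euclidean ball, in units of one evaluation with error $\varepsilon$.
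\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $0<\gamma<2$ & $\gamma=2$ & $\gamma>2$\\ \hline
randomized & $N^{1-\gamma/2}$ & $\log^2N$ & $1$\\
deterministic, monotone, $\nu>0$ & $N^{1-\gamma/2}\log^{O(1)}N$ & $N^{o(1)}$ & $\log^{\Theta(1)}N$\\
deterministic, non-monotone or $\nu=0$ & $N$ & $N$ & $N$
\end{tabular}
\end{center}

Let $Q\subset\R^n$ be convex and compact, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. We assume that the field $g:Q\to\R^n$ satisfies, for some $\nu\in[0,1]$,
\begin{equation}\label{eq:holder}
\|g(x)-g(y)\|_*\leqslant L_\nu\|x-y\|^\nu\qquad(x,y\in Q).
\end{equation}
For $\nu=0$ the field may be discontinuous. The errors of $y\in Q$ as a \emph{strong} and as a \emph{weak} solution are
\[
\gap_s(y)=\max_{x\in Q}\ip{g(y)}{y-x},\qquad \gap_w(y)=\sup_{x\in Q}\ip{g(x)}{y-x}.
\]
Without monotonicity we use the criterion of \cite{SGDT}. The method assigns weights $\alpha_t\geqslant0$, $\sum_t\alpha_t=1$, to points $y^t$ at which it has called the oracle, and its error is
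\[
\Res=\max_{x\in Q}\sum_t\alpha_t\ip{g(y^t)}{y^t-x}.
\]
Such an output is known as an accuracy certificate \cite{NOR} or a solution of the expected VI \cite{EVI}. For monotone $g$ we have $0\leqslant\gap_w\leqslant\gap_s$ and $\gap_w(\sum_t\alpha_ty^t)\leqslant\Res$. A lower bound for $\gap_w$ therefore applies to all three criteria.

An \emph{oracle} for $g$ is any function $\tg$ with
\[
\|\tg(x,\delta)-g(x)\|_*\leqslant\delta\qquad(x\in Q,\ \delta>0).
\]
An \emph{instance} is a field satisfying \eqref{eq:holder} together with an oracle. A call with \emph{tolerance} $\delta$ costs $c(\delta)$, where $c:(0,\infty)\to(0,\infty)$ is non-increasing. A method chooses its points and tolerances adaptively. Its cost is the total price of its calls.

Let $d$ be differentiable and $1$-strongly convex on $Q$, and put $V(x,y)=d(x)-d(y)-\ip{\nabla d(y)}{x-y}$. Fix $x^0\in Q$ and $R$ such that $V(x,x^0)\leqslant R^2/2$ on $Q$. Then $\|x-x^0\|\leqslant R$ on $Q$. Put
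\[
N=N(\varepsilon)=\left(\frac{L_\nu R^{1+\nu}}{\varepsilon}\right)^{\frac2{1+\nu}},
\]
and let $J=J(\varepsilon)$ be the least integer $J\geqslant0$ with $2^J\geqslant N$. Call positive tolerances $\tau_0,\dots,\tau_J$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{j=0}^J2^{-j}\tau_j^2\leqslant\frac{\varepsilon^2}{R^2}.
\end{equation}
The optimal cost will be expressed through
\begin{equation}\label{eq:C}
\Cc(\varepsilon)=\inf\Bigl\{\,\sum_{j=0}^J2^jc(\tau_j):\ \tau_0,\dots,\tau_J\text{ are admissible}\Bigr\}.
\end{equation}
Roughly speaking, the $k$-th most accurate call needs only a tolerance of $\sqrt k\,\varepsilon/R$.

Both of our methods use the basic inequality of Mirror Prox \cite{Nem} in the following form.

\begin{lemma}\label{lem:step}
Let $h$ be convex and continuous on $Q$, let $x\in Q$ and $\Lambda>0$, and put
\[
y=\argmin_{u\in Q}\{\ip au+h(u)+\Lambda V(u,x)\},\qquad
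x^+=\argmin_{u\in Q}\{\ip bu+h(u)+\Lambda V(u,x)\}.
\]
Then for all $u\in Q$
\[
\ip b{y-u}+h(y)-h(u)\leqslant\Lambda\bigl(V(u,x)-V(u,x^+)\bigr)+\frac{\|b-a\|_*^2}{2\Lambda}-\frac\Lambda2\|y-x\|^2 .
\]
\end{lemma}

\begin{proof}
The optimality conditions give
\begin{align*}
\ip a{y-x^+}+h(y)-h(x^+)&\leqslant\Lambda\bigl(V(x^+,x)-V(x^+,y)-V(y,x)\bigr),\\
\ip b{x^+-u}+h(x^+)-h(u)&\leqslant\Lambda\bigl(V(u,x)-V(u,x^+)-V(x^+,x)\bigr).
\end{align*}
Add these to $\ip{b-a}{y-x^+}\leqslant\|b-a\|_*^2/(2\Lambda)+\Lambda V(x^+,y)$ and use $V(y,x)\geqslant\frac12\|y-x\|^2$.
\end{proof}

The first method takes its doubling search and stopping rule from \cite{SGDT}, and its random correction from \cite{RG}. One integer, the \emph{level} $j$, selects both the tolerance $\tau_j$ and the constant
\[
\Lambda_j=2^{j+1}\varepsilon/R^2 .
\]
Thus a shorter step may use a cheaper evaluation. Initially $t=0$ and $j=0$.

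\begin{algorithm}[ht]
\SetAlgoNoLine
1. Compute
\[
a:=\tg(x^t,\tau_j),\qquad y:=\argmin_{x\in Q}\{\ip ax+\Lambda_jV(x,x^t)\},\qquad b:=\tg(y,\tau_j).
\]
2. If the inequality
\begin{equation}\label{eq:test}
\|b-a\|_*^2\leqslant\tfrac12\Lambda_j^2\|y-x^t\|^2+5\varepsilon\Lambda_j
\end{equation}
fails, set $j:=j+1$ and return to step 1. Otherwise set $y^t:=y$, $j_t:=j$.\\
3. Draw $i\in\{0,\dots,j-1\}$ with probability $2^{i-j}$ and set
\[
\xi^t:=2^{j-i}\bigl(\tg(y^t,\tau_i)-\tg(y^t,\tau_{i+1})\bigr).
\]
With the remaining probability $2^{-j}$ set $\xi^t:=0$.\\
4. Set $\widehat g^{\,t}:=b+\xi^t$ and $x^{t+1}:=\argmin_{x\in Q}\{\ip{\widehat g^{\,t}}x+\Lambda_jV(x,x^t)\}$.\\
5. If $\sum_{s\leqslant t}2^{-j_s}\geqslant1$, return the points $y^s$ with weights proportional to $2^{-j_s}$. Otherwise set $j:=\max\{j-1,0\}$, $t:=t+1$ and go to step 1.
\caption{Adaptive multilevel Mirror Prox}
\label{alg:rand}
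\end{algorithm}

\begin{theorem}\label{th:upper}
Let $g$ satisfy \eqref{eq:holder}, not necessarily being monotone, and let $\tau_0,\dots,\tau_J$ be admissible. Then Algorithm \ref{alg:rand} uses no level above $J$ and stops after at most $2^J$ iterations. Its output and cost satisfy
\[
\E\max\{\Res,0\}\leqslant41\varepsilon,\qquad \E\,\mathrm{cost}\leqslant11\sum_{j=0}^J2^jc(\tau_j).
\]
\end{theorem}

\begin{proof}
Suppose $j=J$, and put $\sigma=2^{J/2}\varepsilon/R$, $s_0=2^{-J/2}R$ and $s=\|y-x^t\|$. We have $\tau_J\leqslant\sigma$ by \eqref{eq:adm}, and $L_\nu s_0^\nu\leqslant\sigma$ by the definition of $J$. Hence
\[
\|b-a\|_*\leqslant L_\nu s^\nu+2\sigma\leqslant\max\{\sigma,\Lambda_Js/2\}+2\sigma .
\]
Since $\sigma^2=\varepsilon\Lambda_J/2$, this implies \eqref{eq:test}. So $j_t\leqslant J$ for all $t$, and there are at most $2^J$ iterations. At termination $1\leqslant\sum_t2^{-j_t}<2$.

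Let $A_i$ be the number of iterations with $j_t=i$. Between two failures of \eqref{eq:test} at level $i$, some iteration is accepted at level $i+1$. Step 1 is therefore performed at level $i$ at most $A_i+A_{i+1}+1\leqslant4\cdot2^i$ times, with two calls each time. In step 3 the index $i$ is drawn on average at most $\E\sum_t2^{i-j_t}\leqslant2\cdot2^i$ times. That step uses level $i$ only when $i$ or $i-1$ is drawn, which adds on average at most $3\cdot2^i$ calls. This proves the cost bound.

Write $\eta_t=1/\Lambda_{j_t}$ and $W=\sum_t\eta_t$, so that $R^2/(2\varepsilon)\leqslant W<R^2/\varepsilon$. Let $\E_t$ be the expectation conditional on everything before the $t$-th draw. The differences in step 3 telescope, so $\E_t\widehat g^{\,t}=\tg(y^t,\tau_0)$. By \eqref{eq:adm},
\[
\E_t\|\xi^t\|_*^2\leqslant\sum_{i<j_t}2^{j_t-i}(\tau_i+\tau_{i+1})^2\leqslant6\cdot2^{j_t}\frac{\varepsilon^2}{R^2}=\frac{3\varepsilon}{\eta_t}.
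\]
Put $\zeta^t=\tg(y^t,\tau_0)-\widehat g^{\,t}=\E_t\xi^t-\xi^t$. Then
\begin{equation}\label{eq:moments}
\E\sum_t\eta_t^2\|\xi^t\|_*^2\leqslant3R^2,\qquad \E\sum_t\eta_t^2\|\zeta^t\|_*^2\leqslant12R^2 .
\end{equation}
Lemma \ref{lem:step} with $h=0$ and inequality \eqref{eq:test} give, for all $u\in Q$,
\[
\sum_t\eta_t\ip{\widehat g^{\,t}}{y^t-u}\leqslant\frac{R^2}2+5\varepsilon W+\sum_t\eta_t^2\|\xi^t\|_*^2 .
\]
As in \cite{JNT}, define $w^0=x^0$ and $w^{t+1}=\argmin_{x\in Q}\{\eta_t\ip{\zeta^t}x+V(x,w^t)\}$. Lemma \ref{lem:step} with $a=0$ and $h=0$ gives
\[
\sum_t\eta_t\ip{\zeta^t}{w^t-u}\leqslant\frac{R^2}2+\frac12\sum_t\eta_t^2\|\zeta^t\|_*^2 .
\]
The sum $Y=\sum_t\eta_t\ip{\zeta^t}{y^t-w^t}$ consists of martingale differences. By \eqref{eq:moments}, $\E Y^2\leqslant48R^4$, so $\E|Y|\leqslant7R^2$. Finally, $\ip{g(y^t)-\tg(y^t,\tau_0)}{y^t-u}\leqslant2R\tau_0\leqslant2\varepsilon$. Adding these estimates, we get $\Res\leqslant7\varepsilon+Z/W$, where
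\[
Z=R^2+\sum_t\eta_t^2\|\xi^t\|_*^2+\frac12\sum_t\eta_t^2\|\zeta^t\|_*^2+|Y|.
\]
It remains to use $\E Z\leqslant17R^2$ and $1/W\leqslant2\varepsilon/R^2$.
\end{proof}

\begin{remark}\label{rem:const}
For $\tau_j\equiv\varepsilon/(\sqrt2R)$ the correction $\xi^t$ vanishes. Algorithm \ref{alg:rand} is then deterministic and is essentially the inexact method of \cite{SGDT}. If the oracle also has a known uncontrolled error $\delta_u$, as in that paper, the effective tolerances are $\tau_j+\delta_u$. Theorem \ref{th:upper} then applies with $\varepsilon+\sqrt2R\delta_u$ in place of $\varepsilon$.
\end{remark}

\begin{remark}
The tolerances $\tau_j=2^{j/2}\varepsilon/(2R(j+1))$ are admissible for every $J$. With them the method uses neither $\nu$, nor $L_\nu$, nor $c$. Its expected cost is at most $11\,\Cc(\varepsilon/(2J+2))$ for all prices at once, because tolerances admissible for the accuracy $\varepsilon/(2J+2)$ cannot exceed these $\tau_j$ for $j\leqslant J$.
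\end{remark}

We next show that no method does better than \eqref{eq:C}. From here on the norm is Euclidean and $V(x,y)=\frac12\|x-y\|^2$, unless stated otherwise.

\begin{theorem}\label{th:lower}
Fix $\nu\in[0,1]$, $L_\nu$, $R$, $\varepsilon$ and a price $c$. Let $Q$ be the Euclidean ball of radius $R$ in a sufficiently high dimension. If a randomized method has expected cost at most $10^{-4}\,\Cc(\varepsilon)$ on every monotone instance, then on some monotone instance its output $y\in Q$ satisfies $\E\gap_w(y)\geqslant\varepsilon/300$.
\end{theorem}

The hard field is an orthogonal sum of chains of different lengths. Each chain is hidden from all sufficiently coarse calls, so it must have uniformly small values. For $z\in\R^T$, let $G_T(z)$ be a probability vector $p\in\R^T$ supported on the indices that maximize
\[
\psi_i=z_i-i/T-(p_1+\dots+p_i).
\]

\begin{lemma}\label{lem:chain}
The map $G_T$ is well defined, monotone and $2$-Lipschitz. Moreover:

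\emph{(a)} if $|z_i|<1/(2T)$ for all $i\geqslant k$, then $G_T(z)=G_T(z_1,\dots,z_k,0,\dots,0)$, and this vector vanishes beyond coordinate $k$;

\emph{(b)} $G_T(z^\circ)=(0,\dots,0,1)$ for $z^\circ=(-3,\dots,-3,-1)$, and $G_T(z^\bullet)=(1/T,\dots,1/T)$ for $z_i^\bullet=2i/T-2$.
\end{lemma}

\begin{proof}
The definition says that $\ip\psi{p'-p}\leqslant0$ for every probability vector $p'$. This is a VI in $p$ with a continuous field, so it has a solution. Let $p,p'$ be solutions for $z,z'$, and put $w=p-p'$. Adding the two inequalities and using $\sum_iw_i=0$, we get
\[
\ip{z-z'}w\geqslant\sum_iw_i(w_1+\dots+w_i)=\tfrac12\|w\|^2 .
\]
This gives uniqueness, monotonicity and the Lipschitz bound. In (a) we have $\psi_i<\psi_k$ for every $i>k$, and this remains true when these $z_i$ are replaced by zeros. Part (b) follows by substitution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
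After rescaling the variable, the field and the price, we may assume that $Q$ is the unit ball and $R=1$.

We first choose the thresholds at which the chains become visible. For $\lambda>0$ put
\[
\theta_j=\inf\{\delta>0:\ c(\delta)/\delta^2\leqslant\lambda4^{-j}\},\qquad j=0,\dots,J .
\]
The function $c(\delta)/\delta^2$ decreases strictly from $\infty$ to $0$. Hence $\theta_0\leqslant\dots\leqslant\theta_J$, and each $\theta_j$ passes continuously from $\infty$ to $0$ as $\lambda$ grows. Choose $\lambda$ so that $\sum_j2^{-j}\theta_j^2=\varepsilon^2/4$. The tolerances $\tau_j=2\theta_j$ are admissible and satisfy $2^jc(\tau_j)\leqslant\lambda2^{-j}\tau_j^2$. Together with the monotonicity of $c$, this gives
\begin{equation}\label{eq:lambda}
\Cc(\varepsilon)\leqslant\lambda\varepsilon^2,\qquad c(\delta)\geqslant\lambda4^{-j}\theta_j^2\quad\text{for }\delta<\theta_j .
\end{equation}
Put $\theta_{-1}=0$ and $D=\sum_j2^{-j}(\theta_j^2-\theta_{j-1}^2)$. Summation by parts gives $D\geqslant\frac12\sum_j2^{-j}\theta_j^2=\varepsilon^2/8$. Define
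\[
w_j=\frac{2^{-j}(\theta_j^2-\theta_{j-1}^2)}D,\qquad \rho=\frac\varepsilon{12},\qquad M_j=\rho\sqrt{2^jw_j},\qquad s_j=\frac13\sqrt{2^{-j}w_j}.
\]
Then $\sum_jw_j=1$. Since $\rho^2\leqslant D$, we also have $\sum_{i\leqslant j}M_i^2\leqslant\theta_j^2$. Indices with $w_j=0$ are discarded.

For each $j$ and each $1\leqslant i\leqslant2^j$, reserve a separate group of $m$ coordinates. Let $v_{j,i}$ have independent uniform entries $\pm m^{-1/2}$ in its group and zeros elsewhere. These vectors are independent and orthonormal. Let $U_j$ be the matrix with columns $v_{j,1},\dots,v_{j,2^j}$, and put
\[
g_j(x)=M_jU_j\,G_{2^j}\bigl(U_j^\top x/s_j\bigr),\qquad g=\sum_jg_j,\qquad \tg(x,\delta)=\sum_{j:\ \theta_j>\delta}g_j(x).
\]
Since $\|g_j\|\leqslant M_j$ and $\sum_{i\leqslant j}M_i^2\leqslant\theta_j^2$, this is an oracle for $g$. The field $g$ is monotone, is bounded by $\rho2^{J/2}$, and has Lipschitz constant at most $\max_j2M_j/s_j\leqslant6\rho2^J$. Hence
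\[
\|g(x)-g(x')\|\leqslant6\rho2^{J/2}\min\{1,2^{J/2}\|x-x'\|\}\leqslant\tfrac12\varepsilon\,2^{J(1+\nu)/2}\|x-x'\|^\nu .
\]
If $J\geqslant1$, then $2^{J-1}<N$, and \eqref{eq:holder} follows. If $J=0$, the field is constant.

Say that a call \emph{sees} chain $j$ if its tolerance is less than $\theta_j$. Let $F$ be the set of those $j$ for which chain $j$ is seen by at least $2^j$ calls. We claim that for large $m$, with probability at least $3/4$, the output satisfies
\begin{equation}\label{eq:hidden}
|\ip{v_{j,2^j}}y|<s_j/2\qquad\text{for all }j\notin F .
\end{equation}
The argument is the usual one for random chains \cite{WS}. Consider a modified run in which the $k$-th call that sees chain $j$ is answered with the coordinates of $U_j^\top x$ beyond the $k$-th set to zero, and with the coordinates of $G_{2^j}$ beyond the $k$-th discarded. In that run, whether such a call occurs and the point $x$ at which it is made do not depend on $v_{j,i}$, $i\geqslant k$. Likewise, the event $j\notin F$ and the output on that event do not depend on $v_{j,2^j}$.

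For each of these pairs of a point $x$ and a vector $v_{j,i}$, Chebyshev's inequality bounds the probability that $|\ip{v_{j,i}}x|\geqslant s_j2^{-j-1}$ by $4^{j+1}/(ms_j^2)$. There are at most $\sum_j(4^j+1)$ pairs. So for large $m$ none of these events occurs, with probability at least $3/4$. In that case Lemma \ref{lem:chain}(a) shows by induction that the modified and the true runs coincide. This proves the claim.

Assume \eqref{eq:hidden}, and take the test point
\[
x=\sum_{j\notin F}s_jU_jz^\circ+\sum_{j\in F}s_jU_jz^\bullet,\qquad \|x\|^2<\sum_j9\cdot2^js_j^2=1 .
\]
By Lemma \ref{lem:chain}(b), for $j\notin F$ we have $\ip{g_j(x)}{y-x}\geqslant M_js_j/2=\rho w_j/6$. For $j\in F$, the inequality $z^\bullet\leqslant0$ gives
\[
\ip{g_j(x)}{y-x}\geqslant-M_j2^{-j/2}\|U_j^\top y\|=-\rho\sqrt{w_j}\,\|U_j^\top y\| .
\]
Write $w(F)=\sum_{j\in F}w_j$. The Cauchy--Schwarz inequality yields
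\begin{equation}\label{eq:gapF}
\gap_w(y)\geqslant\frac\rho6\bigl(1-w(F)\bigr)-\rho\sqrt{w(F)} .
\end{equation}

Finally, order the calls by increasing tolerance. For $j\in F$, the calls with ranks in $(2^{j-1},2^j]$ have tolerances below $\theta_j$. These ranges of ranks are disjoint, so by \eqref{eq:lambda}
\[
\mathrm{cost}\geqslant\frac\lambda2\sum_{j\in F}2^{-j}\theta_j^2\geqslant\frac{\lambda D}2\,w(F)\geqslant\frac{\Cc(\varepsilon)}{16}\,w(F).
\]
By Markov's inequality, $w(F)\leqslant1/144$ with probability at least $3/4$. With probability at least $1/2$, therefore, \eqref{eq:gapF} gives $\gap_w(y)\geqslant\varepsilon/150$. The expected gap, averaged over the vectors $v_{j,i}$, is at least $\varepsilon/300$, and so it is for some fixed choice of them.
\end{proof}

Thus $\Cc(\varepsilon)$ is the optimal cost for every price, up to absolute factors in the cost and in the accuracy.

\begin{example}
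Let $c(\delta)=\delta^{-\gamma}$ with $\gamma>0$, and let $N\geqslant2$. H\"older's inequality solves \eqref{eq:C} exactly:
\[
\Cc(\varepsilon)=\Bigl(\frac R\varepsilon\Bigr)^{\gamma}\Bigl(\sum_{j=0}^J2^{j\frac{2-\gamma}{2+\gamma}}\Bigr)^{1+\gamma/2}
\asymp\Bigl(\frac R\varepsilon\Bigr)^{\gamma}\cdot
\begin{cases}N^{1-\gamma/2},&\gamma<2,\\ \log^2N,&\gamma=2,\\ 1,&\gamma>2.\end{cases}
\]
This is the first row of the table. In particular, the squared logarithm cannot be removed.
\end{example}

\begin{remark}
Theorem \ref{th:lower}, with $R=1$, also holds for the unit ball $Q$ of any norm in a sufficiently high dimension. By Dvoretzky's theorem for the dual norm, there is a linear map $A$ such that $AQ$ lies in the Euclidean ball used above and contains all its test points. The field $A^\top g(Ax)$ with the oracle $A^\top\tg(Ax,\delta)$ is then a hard instance. So the two bounds match whenever $Q$ has a prox function with $R=O(1)$, for example for $\ell_p$ balls with fixed $1<p\leqslant2$.
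\end{remark}

We now turn to deterministic methods. In Algorithm \ref{alg:rand}, random checks keep the errors of the cheap calls from adding up. A deterministic method cannot check its calls in this way. However, for a monotone continuous field, the work of many cheap calls can be condensed into one point at which the field is well predicted. One accurate call at that point then replaces the random checks.

\begin{theorem}\label{th:det}
Let $Q$ be any convex compact set in Euclidean space. Let $g$ be monotone and satisfy \eqref{eq:holder} with known $L_\nu$ and $\nu>0$. Assume $N\geqslant1$ and put $\ell=\ln(N+16)$. A point $y$ with $\gap_s(y)\leqslant\varepsilon$ can be found deterministically with either of the following guarantees.

\emph{(i)} One method, which does not depend on the price, has cost at most $\Cc(\varepsilon/E)$ for every price $c$, where $E=\exp(C_\nu\sqrt{\ell\ln\ell})$.

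\emph{(ii)} For $c(\delta)=\delta^{-\gamma}$ with $\gamma>0$, $\gamma\neq2$, the cost is at most $\ell^{\,C_{\nu,\gamma}}\,\Cc(\varepsilon)$.

Here $C_\nu$ and $C_{\nu,\gamma}$ depend only on their subscripts.
\end{theorem}

The method has two procedures that call each other. The first is a hybrid proximal extragradient scheme \cite{SS}. The second is recursive regularization, as in \cite{AZ,CL,JLZ}. The use of an inner loop to spare an expensive oracle is in the spirit of gradient sliding \cite{Lan}.

A \emph{regularizer} is a function $h$ that equals a convex quadratic on $Q$ and $+\infty$ outside. A \emph{root} of $h$ is a point $z\in Q$ with $-g(z)\in\partial h(z)$. A root exists because $g$ is continuous, and it is unique if $h$ is strongly convex. If $z$ is a root of $h$ and $z'$ is the root of $h+\frac\mu2\|\cdot-x\|^2$ with $\mu>0$, monotonicity gives $\ip{z'-x}{z'-z}\leqslant0$. Therefore
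\begin{equation}\label{eq:closer}
\|z'-x\|\leqslant\|z-x\| .
\end{equation}

Each procedure has parameters $(\delta,r)$. It receives a regularizer $h$ and a point $x\in Q$ within distance $r$ of a root of $h$.
\begin{itemize}
\item $\mathsf H(\delta,r)$ halves the distance. It assumes that $h$ is $(\delta/r)$-strongly convex, and must return a point of $Q$ within $r/2$ of the root.
\item $\mathsf P(\delta,r)$ predicts the field. It must return $y\in Q$ and a vector $a$ with $-a\in\partial h(y)$ and $\|g(y)-a\|\leqslant\delta/8$.
\end{itemize}
The \emph{size} of either task is $S=(L_\nu r^\nu/\delta)^{1/(1+\nu)}$. Put
\[
q_i=\bigl(48(i+1)(i+2)2^{-i\nu}\bigr)^{\frac1{1+\nu}},\qquad q=\max_{i\geqslant0}q_i .
\]
Since $\nu>0$, we have $1<q<\infty$. Fix a threshold $S_0\geqslant1$. If $S\leqslant S_0$, the procedure $\mathsf H$ works in \emph{direct} mode with $K=\max\{2,8S\}$. Otherwise it works in \emph{recursive} mode with some $K\geqslant2q$. Both $S_0$ and this $K$ will be chosen later.

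\begin{algorithm}[ht]
\SetAlgoNoLine
\textbf{Procedure $\mathsf H(\delta,r)$ with input $(h,x)$.}\\
1. Set $\Lambda:=K^2\delta/r$, $T:=\lceil32K^2\rceil$, $x_0:=x$. For $t=0,\dots,T-1$ put $h_t:=h+\frac\Lambda2\|\cdot-x_t\|^2$ and perform steps 2 and 3.\\
2. In direct mode, set $a_t:=\tg(x_t,\delta/8)$ and $y_t:=\argmin\{\ip{a_t}\cdot+h_t\}$. In recursive mode, start from $x_t$ and apply to $h_t$, one after another,
\[
\mathsf H(2^iK\delta,\,2^ir/K)\ \text{ for }i=\lceil\log_22K\rceil,\dots,1,\quad\text{and then}\quad\mathsf P(K\delta,\,r/K).
\]
The last call returns $(y_t,a_t)$.\\
3. Set $b_t:=\tg(y_t,\delta/8)$ and $x_{t+1}:=\argmin\{\ip{b_t}\cdot+h_t\}$.\\
4. Return $\bar y=(y_0+\dots+y_{T-1})/T$.\\
\textbf{Procedure $\mathsf P(\delta,r)$ with input $(h,x)$.}\\
5. Put $r_i:=2^{-i}r$ and $\delta_i:=\delta/(48(i+1)(i+2))$. Let $I\geqslant0$ be the least integer with $L_\nu r_I^\nu\leqslant\delta/160$. Set $h_0:=h$, $x_0:=x$.\\
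6. For $i=0,\dots,I-1$ put $h_{i+1}:=h_i+\frac{\delta_i}{2r_i}\|\cdot-x_i\|^2$, and let $x_{i+1}$ be the output of $\mathsf H(\delta_i,r_i)$ on $(h_{i+1},x_i)$.\\
7. Set $b:=\tg(x_I,\delta/160)$, $\mu:=\delta/(80r_I)$, and return
\[
y:=\argmin\Bigl\{\ip b\cdot+h_I+\frac\mu2\|\cdot-x_I\|^2\Bigr\},\quad a:=b+\mu(y-x_I)+\sum_{i<I}\frac{\delta_i}{r_i}(y-x_i).
\]
\caption{Deterministic multilevel method}
\label{alg:det}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Both procedures terminate and meet their specifications.
\end{lemma}

\begin{proof}
The tasks in step 2 have size at most $S/K$, and the $i$-th task in step 6 has size $q_iS$. So the size of $\mathsf H$ falls by a factor of at least $K/q\geqslant2$ at each depth, and the recursion is finite. We may assume by induction that inner calls with valid inputs are correct.

Consider $\mathsf P$. By \eqref{eq:closer} and induction on $i$, the point $x_i$ is within $r_i$ of the root of $h_{i+1}$, and $x_{i+1}$ is within $r_i/2$ of it. Thus the inputs in step 6 are valid, and $\|x_{i+1}-x_i\|\leqslant\frac32r_i$. Let $z$ be a root of $h_I$ within $r_I$ of $x_I$. Then $\|b-g(z)\|\leqslant\delta/80=\mu r_I$. The monotonicity of $\partial h_I$ gives
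\[
\ip{g(z)-b-\mu(y-x_I)}{y-z}\geqslant0,
\]
so $\|y-z\|\leqslant2r_I$. It follows that $\|y-x_i\|\leqslant3r_i$ for all $i\leqslant I$. The optimality condition for $y$ is $-a\in\partial h(y)$, and
\[
\|g(y)-a\|\leqslant L_\nu(3r_I)^\nu+\frac\delta{160}+3\mu r_I+3\sum_i\delta_i\leqslant\frac\delta{16}+\frac\delta{16}=\frac\delta8 .
\]

Now consider $\mathsf H$. Let $z$ be the root of $h$, and here put $\mu=\delta/r$. We prove by induction on $t<T$ that
\begin{equation}\label{eq:pred}
\|x_t-z\|\leqslant2r,\qquad \|b_t-a_t\|\leqslant\max\{K\delta/4,\ \Lambda\|y_t-x_t\|\}.
\end{equation}
In recursive mode, the first inequality and \eqref{eq:closer} place $x_t$ within $2r$ of the root of $h_t$. Since $h_t$ is $\Lambda$-strongly convex, the inputs in step 2 are valid. Hence $y_t$ minimizes $\ip{a_t}\cdot+h_t$, and $\|b_t-a_t\|\leqslant\delta/8+K\delta/8\leqslant K\delta/4$.

In direct mode put $s=\|y_t-x_t\|$ and $s_0=r/(4K)$. Since $K\geqslant8S$, we have $L_\nu s_0^\nu\leqslant K\delta/8$. As $K\geqslant2$, this gives
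\[
\|b_t-a_t\|\leqslant L_\nu s^\nu+\delta/4\leqslant\tfrac14K\delta\max\{1,s/s_0\},
\]
which is the second inequality in \eqref{eq:pred}.

In both modes, monotonicity and strong convexity imply
\[
\ip{b_t}{y_t-z}+h(y_t)-h(z)\geqslant\frac\mu2\|y_t-z\|^2-\frac\delta8\|y_t-z\|\geqslant\frac\mu4\|y_t-z\|^2-\frac{\mu r^2}{64}.
\]
Combining this with Lemma \ref{lem:step} and \eqref{eq:pred}, and dividing by $\mu$, we obtain
\begin{equation}\label{eq:descent}
\frac14\|y_t-z\|^2\leqslant\frac{K^2}2\bigl(\|x_t-z\|^2-\|x_{t+1}-z\|^2\bigr)+\frac{3r^2}{64}.
\end{equation}
So $\|x_t-z\|^2$ grows by at most $3r^2/(32K^2)$ per step, and stays at most $4r^2$ for $t<T$. This completes the induction. Averaging \eqref{eq:descent} gives $\|\bar y-z\|^2\leqslant r^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
Apply $\mathsf P(4\varepsilon/R,R)$ to the indicator function of $Q$ and the point $x^0$. This task has size at most $\sqrt N$. Its output satisfies $\ip a{y-x}\leqslant0$ on $Q$ and $\|g(y)-a\|\leqslant\varepsilon/(2R)$. Hence $\gap_s(y)\leqslant\varepsilon$.

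It remains to bound the cost. Below, $C$ denotes constants depending only on $\nu$ and $\gamma$. For $\gamma\geqslant0$, define the \emph{relative cost} of a task with parameters $(\delta,r)$ as $\sum(\delta/\delta')^\gamma$, where $\delta'$ runs over the tolerances of all its oracle calls. Let $\Phi(S)\geqslant1$ and $\Pi(S)$ be the suprema of the relative costs of $\mathsf H$ and $\mathsf P$ over sizes at most $S$. By steps 5--7,
\begin{equation}\label{eq:Pi}
\Pi(S)\leqslant C\sum_{0\leqslant i\leqslant C\ln(2+S)}(i+1)^{2\gamma}\,\Phi(q_iS).
\end{equation}
The relative cost of $\mathsf H$ at size $S$ is at most $C(1+S^2)$ in direct mode. In recursive mode it is at most
\begin{equation}\label{eq:Phi}
CK^2+CK^{2-\gamma}\Bigl(\Phi(S/K)\sum_{i=1}^{\lceil\log_22K\rceil}2^{-i\gamma}+\Pi(S/K)\Bigr).
\end{equation}
At the price $\delta^{-\gamma}$, the whole method costs at most $(R/\varepsilon)^\gamma\,\Pi(\sqrt N)$. All sizes that occur are at most $q\sqrt N$.

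Let $0<\gamma<2$. Take $K=S^{1-\gamma/2}$ and $\beta=(2+\gamma)/4<1$. Choose a constant $S_0\geqslant2$ such that $K\geqslant2q$ and $qS/K\leqslant S^\beta$ for $S>S_0$. Put $\Psi(S)=\sup_{S'\leqslant S}\Phi(S')(1+S')^{\gamma-2}$. The series $\sum_i(i+1)^{2\gamma}q_i^{2-\gamma}$ converges, and every power of $\ln(2+S)$ is $O((1+S)^{2-\gamma})$. So \eqref{eq:Pi} gives
\[
\Pi(S)\leqslant C(1+S)^{2-\gamma}\,\Psi(qS).
\]
Now \eqref{eq:Phi} yields $\Psi(S)\leqslant C(1+\Psi(S^\beta))$ for $S>S_0$. After $O(\ln\ell)$ applications we get $\Psi(q\sqrt N)\leqslant\ell^C$. Thus $\Pi(\sqrt N)\leqslant\ell^CN^{1-\gamma/2}$.

Let $\gamma>2$. Take $S_0=1$ and the same $K$ in all recursive calls. For $S\leqslant q\sqrt N$, \eqref{eq:Pi} and \eqref{eq:Phi} give
\begin{equation}\label{eq:rec}
\Phi(S)\leqslant CK^2+C\ell^{2\gamma+1}K^{2-\gamma}\,\Phi(qS/K).
\end{equation}
Choose $K$ to be a large constant multiple of $\ell^{(2\gamma+1)/(\gamma-2)}$. Then $\Phi(S)\leqslant CK^2+\frac12\Phi(S/2)$. Hence $\Phi(q\sqrt N)\leqslant CK^2$ and $\Pi(\sqrt N)\leqslant\ell^C$. Comparing both cases with the Example proves (ii).

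For (i), take $S_0=1$ and $K=2q\exp\sqrt{\ell\ln\ell}$. Since $\ln K\leqslant C\ell$, inequality \eqref{eq:rec} holds for both $\gamma=0$ and $\gamma=2$. Let $m$ be the least integer with $(K/q)^m\geqslant q\sqrt N$. Then $m\leqslant C\sqrt{\ell/\ln\ell}$ and $K^m\leqslant q^mK\sqrt N$. Applying \eqref{eq:rec} $m$ times, and then \eqref{eq:Pi}, we find for a suitable $C_\nu$
\[
\Pi(\sqrt N)\leqslant C\ell^5K^2\bigl(C\ell^5K^{2-\gamma}\bigr)^m\leqslant E\,N^{1-\gamma/2},\qquad\gamma\in\{0,2\}.
\]
The case $\gamma=0$ says that there are at most $EN\leqslant2^{J(\varepsilon/E)}$ calls. The case $\gamma=2$ implies that the $k$-th smallest tolerance is at least $\sqrt k\,\varepsilon/(ER)$. Any tolerances admissible for $\varepsilon/E$ satisfy $\tau_j\leqslant2^{j/2}\varepsilon/(ER)$. So the calls with ranks $2^j\leqslant k<2^{j+1}$ together cost at most $2^jc(\tau_j)$. Summing over $j$ proves (i).
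\end{proof}

Finally, we show that both assumptions of Theorem \ref{th:det} are needed, and that for $\gamma>2$ so is a power of the logarithm. Let $Q$ be the Euclidean unit ball and $L_\nu=1$. Both proofs use a resisting oracle \cite{NY}. After the run, the field is tilted in a new direction, but its accurately evaluated values are left unchanged.

\begin{theorem}\label{th:mon}
Let $\nu\in[0,1]$, $\tau>0$, $K\geqslant1$ and an integer $T\geqslant1$ satisfy $2K\tau(16K3^T)^\nu\leqslant1$, and let $n\geqslant66K^2+T+2$. Suppose that on every monotone instance a deterministic method makes at most $T$ calls with tolerance below $2K\tau$, and at most $K^2$ calls with tolerance below $\tau$. Then on some monotone instance its output satisfies $\gap_w(y)\geqslant\tau/4$.
\end{theorem}

\begin{proof}
Put $M=K\tau$, $m=\lceil65K^2\rceil$, $\beta=1/(16K)$ and $\eta=3^{-T}\beta$. We maintain a cube of possible offsets $b\in\R^m$, initially $[0,\beta]^m$. Calls with tolerance at least $2M$ are answered by $0$. At any other call, made at a point $x$, choose $i\leqslant m$ that maximizes $x_i+b_i$ at the centre of the cube, and answer $Me_i$. Then keep the upper third of the cube in coordinate $i$ and the lower third in all other coordinates. For every remaining $b$, the number $x_i+b_i$ exceeds all other $x_l+b_l$ by at least $\eta$.

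When the method stops with output $y$, fix $b$ in the last cube. Let $F$ be the set of indices returned at calls with tolerance below $\tau$, so $|F|\leqslant K^2$. Choose a unit vector $u$ orthogonal to $e_1,\dots,e_m$, to $y$, and to all points queried with tolerance below $2M$. Let $A$ have rows $a_i=e_i$ for $i\in F$ and $a_i=e_i+u/K$ for the other $i\leqslant m$. Define
\[
g(x)=MA^\top p(x),
\]
where $p(x)$ is the Euclidean projection of $(Ax+b)/\eta$ onto the probability simplex. If the $i$-th coordinate of $Ax+b$ exceeds all others by at least $\eta$, then $g(x)=Ma_i$. Also $\|g\|\leqslant2M$ and $\|Ma_i-Me_i\|\leqslant\tau$. So every answer is within its tolerance. The same construction applies to any initial part of the run, so the assumed limits on the calls do hold during this run.

For $w=p(x)-p(x')$ we have $\eta\|w\|^2\leqslant\ip{A^\top w}{x-x'}$, so $g$ is monotone. Since $\sum_iw_i=0$, the coefficient of $u$ in $A^\top w$ is $-K^{-1}\sum_{i\in F}w_i$. Hence $\|A^\top w\|\leqslant\sqrt2\|w\|$, and
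\[
\|g(x)-g(x')\|\leqslant2M\min\{1,\|x-x'\|/\eta\}\leqslant2M\eta^{-\nu}\|x-x'\|^\nu\leqslant\|x-x'\|^\nu .
\]
As $m-|F|\geqslant64K^2$, there is an index $k\leqslant m$ outside $F$ with $|y_k|\leqslant1/(8K)$. The point
\[
x=-\frac u2-\frac1{2K}\sum_{i\in F}e_i+\frac{e_k}{8K}
\]
lies in $Q$. It satisfies $\ip{a_k}x=-3/(8K)$ and $\ip{a_i}x=-1/(2K)$ for $i\neq k$. Thus $g(x)=Ma_k$, and $\ip{g(x)}{y-x}\geqslant M/(4K)=\tau/4$.
\end{proof}

\begin{remark}
For $\nu=0$ and $\tau\leqslant1/2$, take $K=1/(2\tau)$. Then $T$ is unrestricted, so in high dimension an error below $\tau/4$ costs at least $c(\tau)/(4\tau^2)$. This matches the constant tolerance of Remark \ref{rem:const} for every price.

For $\nu>0$, $c(\delta)=\delta^{-\gamma}$ and small $\tau$, take $T=\lfloor\frac14\log_3(1/\tau)\rfloor$ and $K=T^{1/(2+\gamma)}$. The cost is then at least
\[
\min\{K^2\tau^{-\gamma},\,T(2K\tau)^{-\gamma}\}=(2\tau)^{-\gamma}\,T^{2/(2+\gamma)} .
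\]
Together with Theorems \ref{th:lower} and \ref{th:det}, this gives the second row of the table.
\end{remark}

\begin{theorem}\label{th:nonmon}
Let $\nu\in(0,1]$, $\tau>0$ and $n\geqslant2T+2$. Suppose that on every instance, monotone or not, a deterministic method makes at most $T$ calls, and at most $\frac1{64}\tau^{-2/(1+\nu)}$ of them have tolerance below $\tau$. Then on some instance its output satisfies $\Res\geqslant\tau/4$.
\end{theorem}

\begin{proof}
We need a Lipschitz map into the sphere that is almost orthogonal to every large argument. Maps of this kind are related to the Lipschitz retractions of \cite{BS}. We give an explicit one with nonnegative coordinates. For $z\in\R^T$ put
\[
\sigma_j=\sum_{i=j}^Tz_i^2,\qquad H_j=e^{-\sigma_j},\qquad \Gamma_j(z)=\sqrt{H_j-H_{j-1}}\qquad(1\leqslant j\leqslant T+1),
\]
with $H_0=0$. Then $\Gamma(z)$ is a nonnegative unit vector. If $z_i=0$ for all $i\geqslant t$, it vanishes beyond coordinate $t$. By the Cauchy--Schwarz inequality and comparison with integrals,
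\begin{equation}\label{eq:orth}
\sum_{j\leqslant T}\Gamma_j(z)|z_j|\leqslant\Bigl(\sum_{j\leqslant T}\frac{H_j-H_{j-1}}{\sqrt{H_j}}\Bigr)^{1/2}\Bigl(\sum_{j\leqslant T}(\sigma_j-\sigma_{j+1})e^{-\sigma_j/2}\Bigr)^{1/2}\leqslant2 .
\end{equation}

The map $\Gamma$ is $1$-Lipschitz. Indeed, let $X_i$ be independent Poisson variables with means $z_i^2$. The numbers $\Gamma_j(z)^2$ form the law of $1+\max\{i:X_i>0\}$, where $\max\varnothing=0$. The affinity $\sum_k\sqrt{p_kp'_k}$ of two laws is multiplicative over independent coordinates, and it does not decrease when the same function is applied to both samples. For Poisson laws with means $a^2$ and $b^2$ it equals $e^{-(|a|-|b|)^2/2}$. Therefore
\[
\|\Gamma(z)-\Gamma(z')\|^2=2-2\ip{\Gamma(z)}{\Gamma(z')}\leqslant2-2e^{-\|z-z'\|^2/2}\leqslant\|z-z'\|^2 .
\]

Define $s$ by $s^{1+\nu}=3\tau/8$, and put $M=s^\nu/3=\tau/(8s)$. For orthonormal $v_1,\dots,v_{T+1}$ let
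\[
f(x)=M\sum_{j=1}^{T+1}\Gamma_j(z)\,v_j,\qquad z_i=\ip{v_i}x/s .
\]
Then $\|f(x)-f(x')\|\leqslant M\min\{\sqrt2,\|x-x'\|/s\}\leqslant\frac12\|x-x'\|^\nu$. At the $t$-th call, choose $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to the first $t$ query points, and answer with the value of $f$. This value involves only $v_1,\dots,v_t$, since all later vectors will also be orthogonal to the current query. After the run, choose the remaining $v_j$ in the same way. Choose also a unit vector $u$ orthogonal to all $v_j$ and to all query points. By \eqref{eq:orth}, every query point $y$ satisfies $\ip{f(y)}y\geqslant-2Ms=-\tau/4$.

Let $F$ be the set of points queried with tolerance below $\tau$, and put
\[
g(x)=f(x)+\varphi(x)u,\qquad\varphi(x)=\min\{\tau,\tfrac12\dist(x,F)^\nu\}.
\]
This field satisfies \eqref{eq:holder}, and every answer is within its tolerance of $g$.

If $F$ is empty, put $\varphi\equiv\tau$ and $w=0$. Otherwise let $w$ be the unit vector in the direction of the shortest vector in the convex hull of $f(F)$. The values of $f$ have norm $M$ and nonnegative pairwise inner products. Hence $\ip{f(y)}w\geqslant0$ for all $y$. Moreover, since $|F|\leqslant1/(64s^2)$, we have $\ip{f(y)}w\geqslant M/\sqrt{|F|}\geqslant\tau$ for $y\in F$.

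If $\varphi(y)<\tau$, then $f(y)$ is within $\varphi(y)$ of $f(F)$. So $\varphi(y)+\ip{f(y)}w\geqslant\tau$ for every $y$. For $x=-(u+w)/2\in Q$ and every query point $y$ we obtain
\[
\ip{g(y)}{y-x}=\ip{f(y)}y+\tfrac12\bigl(\varphi(y)+\ip{f(y)}w\bigr)\geqslant\tau/4 .
\]
Thus $\Res\geqslant\tau/4$ for any weights.
\end{proof}

Theorem \ref{th:nonmon} completes the last row of the table for methods whose number of calls does not depend on the dimension. For the non-monotone criterion of \cite{SGDT}, the constant tolerance used there is therefore optimal among such deterministic methods, while randomization lowers the cost polynomially at every price $\delta^{-\gamma}$. We do not know whether the extra factors in Theorem \ref{th:det} are needed for $\gamma\leqslant2$, or whether that theorem holds for every prox function.

\begin{thebibliography}{99}\small

\bibitem{FP} F.~Facchinei, J.-S.~Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

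\bibitem{Kor} G.~M.~Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Mat. Metody} 12 (1976), 747--756.

\bibitem{Nem} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15 (2004), 229--251.

\bibitem{Nes} Yu.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.} 152 (2015), 381--404.

\bibitem{SGDT} F.~S.~Stonyakin, A.~V.~Gasnikov, P.~E.~Dvurechensky, A.~A.~Titov. An adaptive proximal method for variational inequalities (in Russian). arXiv preprint, April 2018.

\bibitem{SGDAT} F.~Stonyakin, A.~Gasnikov, P.~Dvurechensky, M.~Alkousa, A.~Titov. Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle. arXiv:1806.05140.

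\bibitem{NY} A.~S.~Nemirovski, D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OX} Y.~Ouyang, Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185 (2021), 1--35.

\bibitem{DGN} O.~Devolder, F.~Glineur, Yu.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.} 146 (2014), 37--75.

\bibitem{VG} G.~Van Dessel, F.~Glineur. Optimal inexactness schedules for tunable oracle-based methods. \emph{Optim. Methods Softw.}, 2024.

\bibitem{Giles} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008), 607--617.

\bibitem{RG} C.-H.~Rhee, P.~W.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63 (2015), 1026--1043.

\bibitem{DM} S.~Dereich, T.~M\"uller-Gronbach. General multilevel adaptations for stochastic approximation algorithms of Robbins--Monro and Polyak--Ruppert type. \emph{Numer. Math.} 142 (2019), 279--328.

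\bibitem{HCH} Y.~Hu, X.~Chen, N.~He. On the bias-variance-cost tradeoff of stochastic optimization. \emph{NeurIPS}, 2021.

\bibitem{Asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, A.~Sidford. Stochastic bias-reduced gradient methods. \emph{NeurIPS}, 2021.

\bibitem{Jacot} A.~Jacot. Polynomial speedup in diffusion models with the multilevel Euler--Maruyama method. Preprint, 2026.

\bibitem{JNT} A.~Juditsky, A.~Nemirovski, C.~Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems} 1 (2011), 17--58.

\bibitem{NOR} A.~Nemirovski, S.~Onn, U.~G.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.} 35 (2010), 52--78.

\bibitem{EVI} B.~H.~Zhang, I.~Anagnostides, E.~Tewolde, R.~E.~Berker, G.~Farina, V.~Conitzer, T.~Sandholm. Expected variational inequalities. arXiv:2502.18605.

\bibitem{WS} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

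\bibitem{SS} M.~V.~Solodov, B.~F.~Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.} 7 (1999), 323--345.

\bibitem{AZ} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem{CL} L.~Chen, L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{J. Mach. Learn. Res.} 25 (2024).

\bibitem{JLZ} Y.~Ji, G.~Lan, J.~Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188.

\bibitem{Lan} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.} 159 (2016), 201--235.

\bibitem{BS} Y.~Benyamini, Y.~Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. \emph{Proc. Amer. Math. Soc.} 88 (1983), 439--445.

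\end{thebibliography}

\end{document}
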